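# The Minimax Sample Complexity of Multi-Period Value-at-Risk Arm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of $\tau$ pulls among $n$ bandit arms so as to minimize the value-at-risk of the total reward at level $\lambda\le 1/2$. The reward distributions are unknown and arbitrary on $[0,1]$. For accuracy $1\le\varepsilon\le\tau/8$ and confidence $1-\delta$, we prove that

$$\Theta\left(\left(\frac{\tau^2}{\varepsilon^2}+\frac{\tau}{\varepsilon}\,\lambda^{-1/(\lfloor\varepsilon\rfloor+1)}\right)\log\frac n\delta\right)$$

samples per arm are necessary and sufficient, with absolute constants. For $\varepsilon<1$, no finite number suffices. The bound of Yu and Nikolova for this problem is cubic in $\tau$, and requires finitely many reward values with a known minimum probability. In their setting, we also give an explicit bound that is smaller for all parameter values and extends to adaptive policies.

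## 1 Introduction

A decision-maker who commits to several periods of action often cares about the total reward that can be guaranteed with high probability. The value-at-risk (V@R) measures this guarantee. When the reward distributions are known only through samples, we need to know how much data makes the commitment reliable.

Two features make the question difficult. The V@R of a sum is not determined by the V@R of its terms, and the best sequence may mix several arms. Moreover, a quantile is a discontinuous function of a distribution. Guarantees on its value therefore usually assume a lower bound on a density or a mass function.

[Yu and Nikolova, 2013] posed the problem and gave a PAC bound under such an assumption. We remove the assumption and determine the sample complexity, up to absolute constants, jointly in all five parameters. The answer has two terms. The first is the cost of estimating a mean to accuracy $\varepsilon/\tau$. The second is the cost of detecting rare losses, and it jumps at integer values of $\varepsilon$, as the next example explains.

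**Example 1.1 (Rare failures).** One arm always pays 1. Another pays 0 with probability $p$ and 1 otherwise, so about $1/p$ samples are needed to tell them apart. Let $\tau$ be large and $\lambda$ small. With a tolerance $\varepsilon\in[1,2)$, repeating the second arm is unacceptable once two failures have probability above $\lambda$. This happens at $p\approx\sqrt{2\lambda}/\tau$. With $\varepsilon\in[2,3)$, three failures are needed, and the critical value becomes $p\approx(6\lambda)^{1/3}/\tau$.

Our main result says that no bounded instance is harder, by more than a constant factor, than these two tasks.

Section 2 defines the problem and Section 3 reviews earlier results. Section 4 builds an estimate for each arm. Section 5 states the matching upper and lower bounds. Section 6 treats policies, and Section 7 lists open questions. The proofs are in the appendix.

## 2 Problem formulation

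Arm $i\in[n]$ generates rewards $X^i_1,X^i_2,\dots$ in $[0,1]$ with unknown distribution function $F_i$. All rewards are independent. For a random variable $S$, write

$$q_\lambda(S)=\inf\{x:\mathbb P(S\le x)>\lambda\}.$$

The *multi-period V@R* of a sequence $a\in[n]^\tau$ is

$$\rho(a)=-q_\lambda\Big(\sum_{t=1}^\tau X_t^{a_t}\Big),$$

and its *risk error* is $\rho(a)-\min_{a'}\rho(a')$. Unless stated otherwise, $\lambda\in(0,1/2]$, which is the risk-averse range.

An algorithm receives $N$ samples of each arm and outputs a sequence. The *sample complexity* $N^*$ is the least $N$ for which some algorithm has risk error at most $\varepsilon$ with probability at least $1-\delta$, for all $F_1,\dots,F_n$.

*Remark 1 (Notation).* The total reward lies in $[0,\tau]$, so $\varepsilon=1$ is a fraction $1/\tau$ of its range. For $1\le\varepsilon\le\tau$, we set

$$k=\lfloor\varepsilon\rfloor,\qquad H=\frac{\tau^2}{k^2}+\frac\tau k\,\lambda^{-1/(k+1)}.$$

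We write $\widehat F_i$ for the empirical distribution function of arm $i$. The *plug-in rule* minimizes the V@R computed from $\widehat F_1,\dots,\widehat F_n$.

## 3 Related work

The closest result is Theorem 5.2 of [Yu and Nikolova, 2013]. Their CuRisk Algorithm implements the plug-in rule by inverting generating functions. In the normalization used by that algorithm, their assumption reads as follows.

**Assumption 3.1 (Grid rewards).** Every arm takes values in $\{1/K,2/K,\dots,1\}$, and takes each value with probability at least $\gamma>0$.

Their theorem gives risk error $2\varepsilon$ with probability $1-\delta$ provided that, for a parameter $r\in(0,1)$,

$$K\gamma\varepsilon\ge\lambda+\gamma+\frac{2}{(1-r^2)^2},\qquad N\ge\frac{32\tau^2}{(K\gamma\varepsilon-\lambda-\gamma)^2}\log\frac{4\cdot2^K\tau n^\tau}{\delta}.\tag{1}$$

Since $K\gamma\le1$, this requires $\varepsilon>2$ and $N=\Omega(\tau^2\varepsilon^{-2}(\tau\log n+K+\log\delta^{-1}))$. They leave multi-period lower bounds open.

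Later work on quantile bandits [Szörényi *et al.*, 2015; David and Shimkin, 2016; Howard and Ramdas, 2022] concerns a single period. [Ayyagari and Dukkipati, 2021] bound the regret for the conditional value-at-risk of sums. For quantile objectives in Markov decision processes, [Alipour-Vaezi *et al.*, 2026] show that the exact quantile regret must depend on an instance-specific margin.

Another line of work learns monotone objectives of independent variables, either from samples [Guo *et al.*, 2019; 2021] or online [Chen *et al.*, 2016; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026]. Those results control expectations, such as the probability of reaching a target. For quantiles, they give an error in the level $\lambda$. We keep the level exact and bound the error in value. We know of no earlier matching bounds for this problem.

We borrow several ideas. Shifting an empirical distribution in the stochastic order comes from [Chen *et al.*, 2016; Guo *et al.*, 2019]. Lemma A.1 uses path switching in the tradition of [Karlin and McGregor, 1959]. Appendix A.4 obtains stochastic dominance by adding independent noise, as in [Aubrun and Nechita, 2009; Pomatto *et al.*, 2020]. The lower bounds use change of measure, as in [Mannor and Tsitsiklis, 2004]. Section 6 uses the target-level recursion of [Bouakiz and Kebir, 1995].

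## 4 Single-period estimates

A confidence band of constant width overstates the probability of rare losses. The Bernstein band of [Guo *et al.*, 2021] avoids this, but carries a factor $\log N$. We use a band made of three straight lines. Set

$$R=e^4\lambda^{-1/(k+1)},\quad s=100\log R,\quad \alpha_1=\frac1{600},\quad\alpha_2=\frac1{3s},\quad\kappa=\frac{24}{N}\log\frac{10n}\delta,$$

and, for $u\ge0$,

$$\omega(u)=\min\Big\{\sqrt\kappa,\ \ \alpha_1u+\frac\kappa{\alpha_1^2},\ \ \alpha_2u+\frac\kappa{\alpha_2^2}\Big\}.$$

The function $\omega$ is nondecreasing and 1-Lipschitz. The *pessimistic estimate* of arm $i$ is the distribution on $[0,1]$ given by

$$\widetilde F_i(v)=\min\{1,\ \widehat F_i(v)+\omega(\widehat F_i(v))\},\qquad v\in[0,1].\tag{2}$$

**Lemma 4.1 (Confidence band).** *With probability at least $1-\delta$, every arm satisfies, everywhere on $[0,1]$,*

$$\widehat F_i\le F_i+\omega(F_i),\qquad F_i\le\widehat F_i+\omega(\widehat F_i),\qquad F_i\le\widetilde F_i\le F_i+3\omega(F_i).$$

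## 5 From single-period estimates to multi-period risk

### 5.1 Arbitrary bounded rewards

The key step is a deterministic statement: moving every summand within the band lowers the quantile of the sum by at most $k$.

**Lemma 5.1 (Quantile stability).** *Suppose that*

$$\kappa\le10^{-9}\min\Big\{\frac{k^2}{\tau^2},\frac{k}{\tau R}\Big\}.\tag{3}$$

*Let $X_1,\dots,X_\tau$ and $Y_1,\dots,Y_\tau$ be independent variables in $[0,1]$, with distribution functions $P_t$ and $Q_t$ respectively. If $Q_t\le P_t+3\omega(P_t)$ for all $t$, then*

$$q_\lambda\Big(\sum_tY_t\Big)\ge q_\lambda\Big(\sum_tX_t\Big)-k.$$

This suggests the algorithm of Figure 1.

> **Input:** $N$ samples of each arm, and $\tau,\lambda,\varepsilon,\delta$.
>
> 1. Compute $\widetilde F_1,\dots,\widetilde F_n$ by (2).
> 2. Let $\widetilde\rho(a)$ be the V@R of the sequence $a$ under these distributions.
>
> **Output:** a minimizer of $\widetilde\rho$.

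Figure 1: The Pessimistic Algorithm.

**Theorem 5.2 (Distribution-free PAC bound).** *There is an absolute constant $C$ with the following property. Suppose that $1\le\varepsilon\le\tau$ and*

$$N\ge C\,H\log(10n/\delta).$$

*Then, with probability at least $1-\delta$,*

$$\rho(a)\le\widetilde\rho(a)\le\rho(a)+k\qquad\text{for all }a\in[n]^\tau.$$

*On the same event, the Pessimistic Algorithm has risk error at most $k\le\varepsilon$, and the plug-in rule has risk error at most $2k$.*

**Theorem 5.3 (Lower bounds).** *Suppose that $n\ge2$ and $\delta\le1/16$. There is an absolute constant $c>0$ such that:*

1. *If $\varepsilon<1$, then $N^*=\infty$.*
2. *If $1\le\varepsilon\le\tau/8$, then $N^*\ge cH\log(n/\delta)$.*
3. *In the same range, an algorithm that chooses its samples sequentially needs a total budget of at least $cnH$.*

*Remark 2 (The rate).* Together, the theorems give $N^*=\Theta(H\log(n/\delta))$ in the range of part 2. When $\lambda\ge(k/\tau)^{k+1}$, this is $\Theta(\tau^2\varepsilon^{-2}\log(n/\delta))$, with no dependence on $\lambda$. Below that level, the rare failures of Example 1.1 determine the rate.

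### 5.2 Grid rewards

Assumption 3.1 excludes very rare rewards. It allows a bound that is uniform in $\lambda$ and has a small constant.

**Theorem 5.4 (Grid PAC bound).** *Suppose that Assumption 3.1 holds, that $\varepsilon\ge1/K$, and that*

$$N\ge\frac{\tau^2}{2\gamma^2\lfloor K\varepsilon\rfloor^2}\log\frac{2n}\delta .$$

*Then, with probability at least $1-\delta$, the plug-in rule has risk error at most $2\varepsilon$ at all levels $\lambda\in(0,1)$ simultaneously.*

*Remark 3 (Comparison).* Since $\gamma\lfloor K\varepsilon\rfloor\ge K\gamma\varepsilon-\gamma$, the conditions (1) always imply those of Theorem 5.4. The terms $\tau\log n$ and $K$ disappear, and the constraint $\varepsilon>2$ becomes $\varepsilon\ge1/K$.

## 6 From sequences to policies

Like CuRisk, the Pessimistic Algorithm solves an integer allocation problem. This search can be avoided by outputting a *policy*, which chooses each arm after seeing the earlier rewards. The V@R of a policy is that of its total reward.

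Given distribution functions $G_1,\dots,G_n$ supported on a grid $h\mathbb Z\cap[0,1]$, define for real $y$

$$V_0(y)=\mathbf 1\{y\ge0\},\qquad V_t(y)=\min_i\int V_{t-1}(y-v)\,dG_i(v).\tag{4}$$

Let $x^*$ be the least point of $h\mathbb Z$ with $V_\tau(x^*)>\lambda$. The *target policy* starts from $y=x^*-h$. With $t$ periods left, it pulls an arm attaining the minimum in (4). It then subtracts from $y$ the observed reward, rounded down to the grid.

**Theorem 6.1 (Polynomial-time policies).** *For suitable estimates $G_i$, each of the following holds with probability at least $1-\delta$.*

1. *Under the assumptions of Theorem 5.2, and for any given integer $m\ge1$, the V@R of the target policy exceeds that of the best sequence by at most $k+1/m$. The policy is computed in $O(nN+nm^2\tau^4)$ operations.*
2. *Under the assumptions of Theorem 5.4, its V@R exceeds that of the best policy by at most $2\varepsilon$. It is computed in $O(nN+nK^2\tau^2)$ operations.*

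## 7 Discussion

For bounded rewards, the multi-period V@R can be optimized from finitely many samples exactly when the tolerance is at least the range of one reward. For $1\le\varepsilon\le\tau/8$, the cost is $\Theta(H\log(n/\delta))$ samples per arm.

Some questions remain. Our proof gives a very large constant $C$, which we have not optimized. Sequential sampling can save at most the factor $\log(n/\delta)$, and we do not know how much of it. We have not shown that a fixed sequence meeting Theorem 5.2 can be found in polynomial time. Finally, our lower bounds concern algorithms that output sequences, so the minimax rate for policies is open.

## A Proofs

We use the DKW inequality [Massart, 1990]: for $N$ i.i.d. samples, $\mathbb P(\sup|\widehat F-F|>\eta)\le2e^{-2N\eta^2}$.

### A.1 Proof of Lemma 4.1

Fix an arm and let $\ell=\log(10n/\delta)$. We may write $\widehat F_i=\Gamma\circ F_i$, where $\Gamma$ is the empirical distribution function of $N$ uniform variables. By DKW, $|\Gamma(u)-u|\le\sqrt\kappa$ for all $u\in[0,1]$, except with probability at most $2e^{-\ell}$.

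Fix $\alpha\in\{\alpha_1,\alpha_2\}$. Let $b=\kappa/(2\alpha^2)$ and $u_j=\min\{jb,1\}$. For $0<u_j<1$, the multiplicative Chernoff bound gives

$$\mathbb P\big(|\Gamma(u_j)-u_j|>\alpha u_j/2\big)\le2e^{-N\alpha^2u_j/12}=2e^{-j\ell}.$$

These probabilities sum to at most $4e^{-\ell}$. Outside these events, monotonicity gives, for all $u\in[0,1]$,

$$(1-\alpha/2)(u-b)\le\Gamma(u)\le(1+\alpha/2)(u+b).$$

Hence $\Gamma(u)\le(1+\alpha)u+\kappa/\alpha^2$ and $u\le(1+\alpha)\Gamma(u)+\kappa/\alpha^2$.

The first two claims thus fail for some arm with probability at most $10ne^{-\ell}=\delta$. The second gives $F_i\le\widetilde F_i$. The first gives $\omega(\widehat F_i)\le2\omega(F_i)$, because $\omega$ is nondecreasing and 1-Lipschitz. Therefore $\widetilde F_i\le F_i+3\omega(F_i)$. ∎

### A.2 A switching inequality

The next lemma is a weak form of log-concavity that holds for every bounded sum.

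**Lemma A.1.** *Let $S$ be a sum of $\tau$ independent variables in $[0,1]$, with distribution function $F$. Put $f(x)=F(x+1)-F(x)$. For all $x\le y$,*

$$F(x)f(y)\le8f(x)F(y+1),\tag{5}$$

$$(1-F(x))f(x-1)\le8f(x).\tag{6}$$

*Proof.* Let $S'=\sum X'_t$ be an independent copy of $S=\sum X_t$. Condition on all $l_t=\min\{X_t,X'_t\}$ and $b_t=|X_t-X'_t|$. Then $(S,S')$ has the law of $(\sigma(\xi),\sigma(\bar\xi))$. Here $\xi$ is uniform on $\{0,1\}^\tau$, $\bar\xi$ is its complement, and $\sigma(\xi)=\sum_t(l_t+b_t\xi_t)$.

For an interval $J$ of length 1, let

$$E=\{\xi:\sigma(\xi)\in J,\ \sigma(\xi)\le x<\sigma(\bar\xi)\},\qquad D=\{\xi:x<\sigma(\xi)\le x+1\}.$$

We first show that $|E|\le8|D|$.

*Widening the window.* Relabel so that $b=b_1$ is the largest $b_t$. Let

$$\sigma_0(\xi)=\sigma(\xi)-b\xi_1,\qquad W=\{\xi:x-b<\sigma_0(\xi)\le x+1\}.$$

Every point of $W$ lies in $D$ after a suitable choice of its first coordinate, so $|W|\le2|D|$.

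At most $2|W|$ points $\xi$ have $\xi\in W$ or $\bar\xi\in W$. Let $E_0$ consist of the other points of $E$. Points of $E$ satisfy $\sigma_0(\xi)\le x$ and $\sigma_0(\bar\xi)>x-b$. Hence points of $E_0$ satisfy $\sigma_0(\xi)\le x-b$ and $\sigma_0(\bar\xi)>x+1$.

*Switching.* Take $\xi\in E_0$ and $v\in[x-b,x-b+1]$. Flip coordinates $2,3,\dots$ in order, and stop at the first coordinate $T$ after which $\sigma_0$ exceeds $v$. The resulting point $\zeta$ has $\sigma_0(\zeta)\in(v,v+b]$, so $\zeta\in W$.

Now fix $\zeta\in W$, and put $w_t=\sum_{i=2}^tb_i(2\zeta_i-1)$, with $w_1=0$. The pair $(\zeta,T)$ determines $\xi$. For $t\le T$, the value of $\sigma_0$ after coordinate $t$ is flipped is $\sigma_0(\xi)+w_t$. So the set of $v$ producing $(\zeta,T)$ has measure at most the length of the possibly empty interval

$$I_T=\big(\max_{t<T}w_t,\ w_T\big].$$

The intervals $I_T$ are disjoint and have length at most 1. If $(\zeta,T)$ occurs, then $w_T=\sigma(\zeta)-\sigma(\xi)$ lies in the unit interval $\sigma(\zeta)-J$. The intervals that occur therefore have total length at most 2. Integrating over $v$ gives $|E_0|\le2|W|$. Thus $|E|\le4|W|\le8|D|$.

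*Conclusion.* Taking $J=(x-1,x]$ and removing the conditioning gives (6).

For (5), note that $\Sigma=S+S'$ is fixed by the conditioning. The event $\{S\le x,\ y<S'\le y+1\}$ is contained in $E$ for $J=[\Sigma-y-1,\Sigma-y)$. If this event is nonempty, then $\Sigma\le x+y+1$, so $S'\le y+1$ throughout $D$. Hence

$$\mathbb P(S\le x,\ y<S'\le y+1)\le8\,\mathbb P(x<S\le x+1,\ S'\le y+1),$$

which is (5). ∎

### A.3 Proofs of Lemma 5.1 and Theorem 5.2

Let $F$ and $G$ be the distribution functions of $S=\sum X_t$ and $\sum Y_t$, and define $f$ as in Lemma A.1. It suffices to fix $x$ with $F(x+k)\le\lambda$ and show that $G(x)\le\lambda$.

Write $X_t=\chi_t(U_t)$, where the $U_t$ are independent and uniform on $[0,1]$, and $\chi_t(u)=\inf\{v\in[0,1]:P_t(v)\ge u\}$. For $J\subseteq[\tau]$, let $S_{-J}=\sum_{t\notin J}X_t$, so that

$$S_{-J}\le S\le S_{-J}+|J|.\tag{7}$$

**Case 1: $f(z)<F(z)/16$ for some $z\in\{x,x+1,\dots,x+k-1\}$.**

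Call a distribution function *tame at $y$* if its value at $y+j$ is at most $2^j\lambda$ for every integer $j\ge0$. By (5), every $y\ge z$ satisfies $f(y)\le F(y+1)/2$, that is, $F(y+1)\le2F(y)$. Hence $F$ is tame at $x+k$.

Let $\eta=3\sqrt\kappa$. To *degrade* a summand is to replace it by $X_t\mathbf 1\{U_t\le1-\eta\}$. On $[0,1]$, its distribution function becomes $\min\{1,P_t+\eta\}$, which is at least $Q_t$. Partition $[\tau]$ into $k$ blocks of size at most $2\tau/k$. By (3), each block $B$ has $|B|\eta\le\beta:=0.01$.

*Claim.* If a sum of independent variables in $[0,1]$ is tame at $y+1$, then it is tame at $y$ after one block is degraded.

Applying the claim $k$ times gives $G(x)\le\lambda$. To prove it, let $S,F,f$ refer to the sum before the block $B$ is degraded, and $S^\circ,F^\circ$ to the sum afterwards. Let $Z=\{t\in B:U_t>1-\eta\}$.

For $J\subseteq B$, the event $J\subseteq Z$ has probability $\eta^{|J|}$ and is independent of $S_{-J}$. Also $S^\circ=S_{-Z}$ and $\binom{|B|}{i}\eta^i\le\beta^i/i!$. Summing over the values of $Z$ and using (7),

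$$F^\circ(y+j)\le\sum_{i\ge0}\frac{\beta^i}{i!}F(y+j+i).$$

For $j\ge1$, the right side is at most $2^{j-1}e^{2\beta}\lambda\le2^j\lambda$. The same bound holds for $j=0$ if $F(y)\le\lambda/2$.

It remains to treat $j=0$ when $\lambda/2<F(y)\le\lambda\le1/2$. Here (5), (6) and tameness give

$$f(y+j)\le16\cdot2^jf(y)\quad(j\ge0),\qquad f(y-1)\le16f(y).$$

Adding these inequalities yields $\mathbb P(y-1<S\le y+2i)\le16\cdot4^if(y)$ for $i\ge1$.

Suppose that $S^\circ\le y<S$, and let $i\ge1$ be the integer with $y+i-1<S\le y+i$. Then $|Z|\ge S-S^\circ>i-1$, so $Z$ contains a set $J$ of size $i$. By (7), $S_{-J}\in(y-1,y+i]$, and this last event implies $S\in(y-1,y+2i]$. A union bound over $i$ and $J$ gives

$$F^\circ(y)-F(y)\le\sum_{i\ge1}\frac{\beta^i}{i!}\,\mathbb P(y-1<S\le y+2i)\le16(e^{4\beta}-1)f(y)\le f(y).$$

Thus $F^\circ(y)\le F(y+1)\le\lambda$, which proves the claim.

**Case 2: $F(z+1)\ge\frac{17}{16}F(z)$ for all $z\in\{x,x+1,\dots,x+k-1\}$.**

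Let $\Lambda=\lambda(16/17)^k$. For $0\le j\le k$, we have $F(x+j)\le\Lambda(17/16)^j$. The definition of $R$ gives $\Lambda R^{k+1}\ge1$. Therefore

$$F(x+j)\le\Lambda R^j\qquad\text{for all integers }j\ge0.\tag{8}$$

Let $U'_t$ be independent variables on $[0,1]$ with distribution function $\min\{1,u+3\omega(u)\}$. The distribution function of $\chi_t(U'_t)$ is at least $Q_t$, so $G(x)\le\mathbb P(\sum_t\chi_t(U'_t)\le x)$.

Put $p=3\omega(0)$ and $w=3\omega'\ge0$. As a measure, the law of $U'_t$ is at most an atom of mass $p$ at zero plus $(1+w(u))\,du$. Let $L=\prod_t(1+w(U_t))$. Expanding the product measure and using (7),

$$G(x)\le\sum_{J\subseteq[\tau]}p^{|J|}\,\mathbb E\big[L\,\mathbf 1\{S\le x+|J|\}\big].$$

By Hölder's inequality and (8), the expectation is at most $\|L\|_s\Lambda^{1-1/s}R^{|J|}$. Moreover, $\Lambda^{-1/s}\le R^{2k/s}=e^{k/50}$. Hence

$$G(x)\le\Lambda\,e^{k/50}\,(1+pR)^\tau\,\|L\|_s.\tag{9}$$

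We now bound $\|L\|_s$. Since $s\ge400$, we have $\alpha_1-\alpha_2\ge1/1200$. The line of slope $\alpha_1$ can therefore attain the minimum in $\omega$ only for

$$u\le1200\kappa/\alpha_2^2=10800s^2\kappa.$$

Where $\omega$ has that slope, $e^{sw}=\sqrt R$. Elsewhere $sw\le1$, so $e^{sw}\le1+2sw$. As $\int_0^1w\le3\sqrt\kappa$,

$$\mathbb E(1+w(U_t))^s\le1+6s\sqrt\kappa+10800s^2\kappa\sqrt R.$$

Using $s\le100\sqrt R$, we obtain

$$\log\|L\|_s\le6\tau\sqrt\kappa+1.08\cdot10^6\,\tau\kappa R.$$

Also $p\le3\kappa/\alpha_1^2=1.08\cdot10^6\kappa$. By (3), the last two factors in (9) have product at most $e^{k/100}$. Since $\log(17/16)>0.06$, we conclude that $G(x)\le\Lambda e^{0.03k}\le\lambda$. ∎

*Proof of Theorem 5.2.* With $C=24e^4\cdot10^9$, condition (3) holds. Work on the event of Lemma 4.1, which does not depend on the sequence $a$. From $F_i\le\widetilde F_i$ we get $\rho(a)\le\widetilde\rho(a)$, and Lemma 5.1 gives $\widetilde\rho(a)\le\rho(a)+k$. If $\tilde a$ minimizes $\widetilde\rho$, then for every $a$,

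$$\rho(\tilde a)\le\widetilde\rho(\tilde a)\le\widetilde\rho(a)\le\rho(a)+k.$$

Lemma 5.1 also applies between $F_i$ and $\widehat F_i$ in both directions. So the empirical V@R of every sequence is within $k$ of its true V@R, and the plug-in rule has risk error at most $2k$. ∎

### A.4 Proof of Theorem 5.4

Multiply the rewards by $K$. Write $X\preceq Y$ if $Y$ stochastically dominates $X$, and let $U$ be an independent uniform variable on $[0,1]$.

Suppose that $X$ and $Y$ take values in $[K]$, that $X$ has all masses at least $\gamma$, and that their distribution functions differ by at most $\eta$. Then $X+U$ and $Y+U$ lie in $[1,K+1]$, and their continuous distribution functions also differ by at most $\eta$. The first has slope at least $\gamma$ throughout this interval. Corresponding quantiles thus differ by at most $\eta/\gamma$, which means that

$$X+U\preceq Y+U+\eta/\gamma,\qquad Y+U\preceq X+U+\eta/\gamma.\tag{10}$$

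Take $d=\lfloor K\varepsilon\rfloor$ and $\eta=\gamma d/\tau$. By DKW, $\sup|\widehat F_i-F_i|\le\eta$ for all arms with probability at least $1-\delta$.

Let $S$ and $\widehat S$ be the totals of a sequence under the true and empirical laws. Adding an independent variable preserves $\preceq$. We may therefore replace the summands one at a time by (10), reusing the same $U$, to get $S+U\preceq\widehat S+U+d$. Taking integer parts gives $S\preceq\widehat S+d$. Likewise, $\widehat S\preceq S+d$. In the original scale, every quantile of every sequence is estimated within $d/K\le\varepsilon$. ∎

### A.5 Proof of Theorem 5.3

Consider an instance in which one arm has law $A$ and all others have law $B$. Call the pair $(A,B)$ *separated* if every sequence that uses the $A$-arm at most $\tau/2$ times has risk error above $\varepsilon$. Such a sequence has at least $M=\lceil\tau/2\rceil$ pulls with law $B$.

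**Reduction to testing.** Let $\mathbb P_i$ be the law of the experiment when only arm $i$ has law $A$. Define $\mathbb P_0$ and $\mathbb P_{12}$ similarly, with law $A$ on no arm and on arms 1 and 2. Let $E_i$ be the event that the output uses arm $i$ more than $\tau/2$ times. These events are disjoint. For a separated pair, a correct algorithm has $\mathbb P_i(E_i)\ge1-\delta$.

We use the data-processing bound

$$\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2.$$

Some $i$ has $\mathbb P_0(E_i)\le1/n$; apply the bound to $(\mathbb P_i,\mathbb P_0,E_i)$. Some $i\in\{1,2\}$ has $\mathbb P_{12}(E_i^c)\ge1/2$; apply it to $(\mathbb P_{12},\mathbb P_i,E_i^c)$. Both divergences equal $N\,\mathrm{KL}(A\|B)$. Since $\delta\le1/16$,

$$N\,\mathrm{KL}(A\|B)\ge\tfrac12\log\max\{n,1/\delta\}-\log2\ge\tfrac18\log(n/\delta).\tag{11}$$

**Part 1.** Let $A$ be Bernoulli with mean $(1-\lambda)^{1/\tau}$, and let $B$ be Bernoulli with a smaller mean. Repeating $A$ gives quantile $\tau$. Any use of $B$ gives quantile at most $\tau-1$. The pair is separated, and $\mathrm{KL}(A\|B)$ can be made arbitrarily small. No finite $N$ satisfies (11) for all such pairs.

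**Part 2, first pair.** Let $r=k+1$, so that $2\le r\le\tau/4$. Let $A$ be the constant 1. Let $B$ equal 0 with probability $p=3r\lambda^{1/r}/\tau\le3/4$, and 1 otherwise.

A binomial variable with integer mean is at least its mean with probability at least $1/2$ [Kaas and Buhrman, 1980]. Start from $\mathrm{Bin}(M,r/M)$ and retain each success independently with probability $(2\lambda)^{1/r}$. With probability at least $\frac12\cdot2\lambda$, there are $r$ or more successes and the first $r$ are retained. The retained count is binomial with parameter $(r/M)(2\lambda)^{1/r}<p$. Hence $\mathbb P(\mathrm{Bin}(M,p)\ge r)>\lambda$.

So $M$ pulls with law $B$ cause risk error at least $r>\varepsilon$, and the pair is separated. As $\mathrm{KL}(A\|B)=-\log(1-p)\le2p$, inequality (11) gives the second term of $H$.

If $\tau<192r$, the first term of $H$ is at most a constant times the second. The same holds if $\lambda<e^{-\tau/8}$, because then $\lambda^{-1/r}\ge\tau/(8r)$. We may thus assume that $\tau\ge192r$ and $\lambda\ge e^{-\tau/8}$.

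**Part 2, second pair.** Let $\Delta=48r/\tau\le1/4$. Let $A$ and $B$ be Bernoulli with means $3/4$ and $3/4-\Delta$. For $v\in[0,\Delta]$, let $S_v=\sum_tX_t$ be a sum of independent Bernoulli variables. The first $M$ have mean $3/4-v$, and the others have mean $3/4$.

Put $j=q_\lambda(S_v)$. Hoeffding's inequality gives $\mathbb P(S_v\le\tau/4)\le e^{-\tau/8}\le\lambda$. Chebyshev's inequality gives $\mathbb P(S_v>7\tau/8)\le16/\tau<1/2$. Hence $\tau/4\le j\le7\tau/8$.

All the odds lie in $[1,3]$, so exchanging two coordinates changes the probability of an outcome by a factor of at most 3. Averaging over the coordinate exchanged with $t$ gives

$$\mathbb P(X_t=1\mid S_v=j)\ge\frac{j}{3\tau}\ge\frac1{24},\qquad\mathbb P(X_t=0\mid S_v=j)\ge\frac{\tau-j}{3\tau}\ge\frac1{24}.$$

For both $i=j-1$ and $i=j$, it follows that

$$\frac{\partial}{\partial v}\mathbb P(S_v\le i)=\sum_{t\le M}\mathbb P(S_v-X_t=i)\ge\frac\tau{48}\,\mathbb P(S_v=j).\tag{12}$$

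Interpolate $i\mapsto\mathbb P(S_v\le i)$ linearly between integers, and let $x(v)$ be the point where the interpolation equals $\lambda$. Then $j=\lfloor x(v)\rfloor+1$. The function $x$ is continuous and strictly decreasing, so it is an integer for only finitely many $v$. At other $v$, the interpolation has slope $\mathbb P(S_v=j)$ at $x(v)$, and (12) gives $x'(v)\le-\tau/48$.

Therefore $x(\Delta)\le x(0)-r$, and $q_\lambda(S_\Delta)\le q_\lambda(S_0)-r$. Further pulls with law $B$ cannot raise the quantile, so the pair is separated. Both $\mathrm{KL}(A\|B)$ and $\mathrm{KL}(B\|A)$ are at most $16\Delta^2/3$, by comparison with the $\chi^2$-divergence. Now (11) gives the first term of $H$.

**Part 3.** Suppose that arm $i$ is sampled $N_i$ times, with $\sum_iN_i\le T$. For a separated pair,

$$\sum_i\big(\mathbb P_i(E_i)-\mathbb P_0(E_i)\big)\ge n(1-\delta)-1\ge7n/16.$$

For the first pair, couple the two runs until arm $i$ returns a zero. This bounds the $i$-th difference by $p\,\mathbb E_0N_i$, so $T\ge7n/(16p)$.

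For the second pair, Pinsker's inequality and the chain rule bound the $i$-th difference by $\sqrt{3\Delta^2\,\mathbb E_0N_i}$. Cauchy–Schwarz then gives $T\ge n/(16\Delta^2)$. These two bounds give the two terms of $nH$. ∎

### A.6 Proof of Theorem 6.1

By backward induction, $V_t(y)$ is the least probability, over policies under the laws $G_i$, that $t$ rewards total at most $y$. So under these laws, no policy or sequence has quantile above $x^*$.

Suppose that the rounded true reward of each arm $i$ stochastically dominates $G_i$. Each $V_t$ is nondecreasing. By induction on $t$, the rounded true rewards collected by the target policy from state $(t,y)$ total at most $y$ with probability at most $V_t(y)$. Since $V_\tau(x^*-h)\le\lambda$, its true quantile is at least $x^*$.

**Part 1.** Take $h=1/(m\tau)$. Let $G_i$ be the law of a draw from $\widetilde F_i$, rounded down to the grid. The required dominance holds on the event of Lemma 4.1. Rounding lowers any total by at most $1/m$. So Theorem 5.2 gives $-x^*\le\min_a\rho(a)+k+1/m$.

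**Part 2.** Use the scaling, notation and DKW event of Appendix A.4. Let $G_i=\min\{1,\widehat F_i+\eta\}$ on $[K]$, so that $F_i\le G_i\le F_i+2\eta$. Let $V^F_t$ be the solution of (4) for the true laws, and let $u=2\eta/\gamma=2d/\tau$. We show that, for all integers $y$,

$$V^F_t(y)\ge\mathbb E\,V_t(y+1-U-tu).$$

Equality holds for $t=0$. For $t\ge1$, let arm $i$ attain $V^F_t(y)$, and let $X\sim F_i$ and $Y\sim G_i$. The induction hypothesis, (10) and (4) give, in turn,

$$\begin{aligned}V^F_t(y)&\ge\mathbb E\,V_{t-1}(y+1-X-U-(t-1)u)\\&\ge\mathbb E\,V_{t-1}(y+1-Y-U-tu)\\&\ge\mathbb E\,V_t(y+1-U-tu).\end{aligned}$$

At $t=\tau$, this yields $V^F_\tau(x^*+2d)\ge V_\tau(x^*)>\lambda$. So no policy has true quantile above $x^*+2d$. In the original scale, the loss is at most $2d/K\le2\varepsilon$.

In both parts, the histograms take $O(nN)$ operations. With mesh $h$ in the original scale, the recursion has $O(\tau^2/h)$ states, each costing $O(n/h)$ operations. ∎

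## References

[Alipour-Vaezi *et al.*, 2026] M. Alipour-Vaezi, H. Zhong, and S. Khodadadian. Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227, 2026.

[Aubrun and Nechita, 2009] G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

[Ayyagari and Dukkipati, 2021] S. Ayyagari and A. Dukkipati. Risk-aware algorithms for combinatorial semi-bandits. arXiv:2112.01141, 2021.

[Bouakiz and Kebir, 1995] M. Bouakiz and Y. Kebir. Target-level criterion in Markov decision processes. *J. Optim. Theory Appl.*, 86, 1995.

[Chen *et al.*, 2016] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *NIPS*, 2016.

[David and Shimkin, 2016] Y. David and N. Shimkin. Pure exploration for max-quantile bandits. In *ECML PKDD*, 2016.

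[Guo *et al.*, 2019] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. In *STOC*, 2019.

[Guo *et al.*, 2021] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *COLT*, 2021.

[Howard and Ramdas, 2022] S. R. Howard and A. Ramdas. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 28, 2022.

[Hu and Ghuge, 2026] T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

[Kaas and Buhrman, 1980] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

[Karlin and McGregor, 1959] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9, 1959.

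[Mannor and Tsitsiklis, 2004] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

[Massart, 1990] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.

[Pomatto *et al.*, 2020] L. Pomatto, P. Strack, and O. Tamuz. Stochastic dominance under independent noise. *J. Political Economy*, 128, 2020.

[Szörényi *et al.*, 2015] B. Szörényi, R. Busa-Fekete, P. Weng, and E. Hüllermeier. Qualitative multi-armed bandits: A quantile-based approach. In *ICML*, 2015.

[Yu and Nikolova, 2013] J. Y. Yu and E. Nikolova. Sample complexity of risk-averse bandit-arm selection. In *IJCAI*, 2013.

[Zhuo and Nagarajan, 2026] Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
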